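\documentclass[graybox]{svmult}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\title*{The petrol station game: what the displayed average reveals. A rational expectations analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The petrol station game: what the displayed average reveals}
\institute{}
\maketitle

\abstract{In 2023 Italy required petrol stations to display the regional average fuel price. We study what this single number teaches the stations, in a forward-looking version of the mean field game of Bagagiolo, Pontiroli and Roman\`o in which the cost of the raw material is hidden. The horizon is finite, the cost of departing from the average is convex with Lipschitz derivative, and the two quadratic costs are the same for all stations. If the average is observed in white noise of size $\sigma$, then in every equilibrium, whatever else the stations know, the price dispersion due to differences of information has variance $O(\sigma)$. For a continuum of stations with independent noisy signals of the cost, and no advance news about it, all equilibria converge to the full-information one as $\sigma\to0$. The cost need not be Gaussian or Markov. If it is a martingale, the mean square errors of prices and of time-averaged beliefs are $O(\sigma^{1/2})$ and $O(\sigma^{1/4})$. All three exponents are attained in a Gaussian example. Equilibria are shown to exist for bounded data, with public randomization, and for linear-quadratic Gaussian data, without it.}

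\section{Introduction}
\label{sec:intro}

From August 2023, and until the rule was suspended in 2024, Italian petrol stations had to show the regional average price next to their own. Bagagiolo, Pontiroli and Roman\`o \cite{BPR} model the resulting competition as a mean field game (see \cite{LL}). In their model a station looks one day ahead, its estimate of the average is the displayed number plus an exogenous error, and the cost of the raw material is constant. The best-reply map is then a contraction, and identical stations end up at one price. Their fit to data from Trento deteriorates after about a month, which they attribute to outside factors.

A natural outside factor is the cost itself. When it moves, and each station has only a rough idea of it, the average acquires a second role: it reports what the other stations believe. Its meaning depends on their strategies, and these depend on what they expect it to reveal later. This is the problem of ``forecasting the forecasts of others'' of Townsend \cite{Tow}. Mean field games with common noise usually avoid it by letting every player observe the common shock (see \cite{CDL,LLF}). Here we ask whether displaying one number is enough to justify that assumption, and how accurate the number must be.

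We work in continuous time on a finite horizon. The stations may differ in their initial prices, in their smooth convex costs of departing from the average, and in their information. They share the two quadratic costs. Let $\sigma$ be the size of the noise in the display. We prove the following.

\begin{itemize}
\item[a)] In every equilibrium, for every information structure containing the display, the price dispersion due to information has variance $O(\sigma)$ (Theorem \ref{thm:dispersion}).
\item[b)] Suppose that a continuum of stations observe the cost in independent white noises, and that nobody has advance news of it. Then all equilibria converge to the full-information one as $\sigma\to0$, for any c\`adl\`ag cost process bounded in $L^2$. For $\sigma=0$ the equilibrium price is unique (Theorem \ref{thm:limit}).
\item[c)] If moreover the cost is a martingale, the mean square error is $O(\sigma^{1/2})$ for prices and, in a weighted time average, $O(\sigma^{1/4})$ for beliefs (Theorem \ref{thm:rates}). The exponents $1$, $1/2$, $1/4$ cannot be improved (Theorem \ref{thm:sharp}).
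\item[d)] For a martingale cost, bounded data and bounded strategies, a price estimate also holds in every Nash equilibrium of $m$ stations which may manipulate the display. The mean square error is $O(m^{-1/4})$ when $\sigma=m^{-1/2}$ (Corollary \ref{cor:nash}).
\item[e)] In the continuum, equilibria exist for every $\sigma>0$ and every horizon, for bounded data with public randomization (Theorem \ref{thm:existence}) and for linear-quadratic Gaussian data without it (Proposition \ref{prop:gauss}).
\end{itemize}

\noindent
We do not prove uniqueness for a fixed $\sigma>0$. The estimates hold for all equilibria, so they do not need it.

The case $\sigma=0$ has classical antecedents. A price can reveal a sufficient statistic of private information \cite{Gro,DS}. Common knowledge of an average of expectations forces them to agree \cite{MP,NBGMP}, and the cancellation behind Theorem \ref{thm:dispersion} is the one used in \cite{NBGMP}. See \cite{Ost} for strategic traders and a fixed unknown. With a noisy average, Vives \cite{Viv} found that the precision of beliefs grows like the cube root of time, for myopic agents learning a constant Gaussian parameter; see also \cite{AW}. Moving fundamentals are mostly studied in linear Gaussian models, where endogenous signals in general rule out a finite-dimensional description; we refer to \cite{Kas,HT,HP,Ada,Bab}. We know of no earlier estimate that covers all equilibria, linear or not, of forward-looking agents who learn a moving non-Gaussian fundamental from a noisy average. Our upper bounds never compute a belief. They test a station's optimality against one deviation: moving slowly towards its own estimate of the average.

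After a first description of the signals, Section \ref{sec:model} builds the model and studies its equilibria and their convergence. Section \ref{sec:gauss} treats the Gaussian case.

{\it \underline{Display \& Information}.}
We write $p_t$ for the price of a station, $\overline p_t$ for the average price and $\theta_t$ for the hidden cost. In the basic case a station observes
\begin{equation}
\label{eq:signals}
Y_t=\int_0^t\overline p_s\,ds+\sigma W_t,\qquad S_t=\int_0^t\theta_s\,ds+\eta B_t,
\end{equation}
where $W$ and $B$ are Brownian motions, $\sigma\ge0$ and $\eta>0$. The process $Y$ is the cumulated display and $S$ is the station's own evidence about the cost. Prices and information are determined together, through the loop
\[
\overline p\ \longrightarrow\ Y\ \longrightarrow\ \mbox{beliefs about }(\theta,\overline p)\ \longrightarrow\ p\ \longrightarrow\ \overline p .
\]
The Italian rule, one rounded number each morning, is covered in Remark \ref{rem:daily}.

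\section{The analytical model}
\label{sec:model}

Fix $T>0$ and a probability space with a filtration $\FF=(\mathcal F_t)_{t\le T}$. All filtrations are complete and right-continuous. We follow one station drawn at random. A $\sigma$-field $\G$ describes the market as a whole, and a filtration $\HH=(\mathcal H_t)_{t\le T}$, contained in $\FF$, describes what the station knows. For a process $U$ we set
\[
\overline U_t=\E[U_t\mid\G],\qquad \widehat U_t=\E[U_t\mid\mathcal H_t].
\]
These are the average over the stations and the station's estimate. We write $|\cdot|_2$ for the $L^2$ norm of a random variable, $\langle U,V\rangle=\E\int_0^TU_tV_t\,dt$ and $\|U\|^2=\langle U,U\rangle$.

The cost $\theta$ is c\`adl\`ag, $\FF$-adapted, $\G$-measurable and bounded in $L^2$. The station has a type $i$, which takes finitely many values, is $\mathcal H_0$-measurable and is independent of $\G$. A price is \emph{admissible} if $p_t=p_0^i+\int_0^t\dot p_s\,ds$, with $p_0^i$ given and $\dot p$ an $\HH$-progressive process such that $\|\dot p\|<\infty$. Against an average $b$, the station bears the following running costs.

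{\it i) Competition and fidelity cost.} This is $\varphi_i(p_t-b_t)$, where $\varphi_i$ is convex and $\varphi_i'$ is $L$-Lipschitz. The expected costs of \cite{BPR} correspond to
\begin{equation}
\label{eq:phi}
\varphi_i'(u)=(\alpha_i+\beta_i)N(u/s_i)-\alpha_i,
\end{equation}
with $N$ the normal distribution function. Since the station's own uncertainty is now endogenous, we read $s_i>0$ as a blur in the customers' comparison.

{\it ii) Reputation cost.} This is $\frac\gamma2\dot p_t^2$, with $\gamma>0$.

{\it iii) Absolute price cost.} This is $\frac\delta2(p_t-\theta_t)^2$, with $\delta>0$. In \cite{BPR}, $\theta=0$.

Dividing by $\gamma$, we take $\gamma=1$. Thus only the ratio $\delta/\gamma$ has to be common to all stations. The global cost is
\[
J(p;b)=\E\int_0^T\Big(\frac12\dot p_t^2+\varphi_i(p_t-b_t)+\frac\delta2(p_t-\theta_t)^2\Big)dt .
\]

\begin{definition}
Let $\varepsilon\ge0$. An $\varepsilon$-equilibrium is a pair $(\HH,p)$, with $p$ admissible, such that $J(p;\overline p)\le J(p';\overline p)+\varepsilon$ for every admissible $p'$. It is an equilibrium if $\varepsilon=0$.
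\end{definition}

The filtration $\HH$ is part of the solution, since it may contain signals about $\overline p$. As in \cite{BPR}, a station takes the average as given; Subsection \ref{subsec:nash} removes this convention. The following hypotheses are used only where stated.

\begin{itemize}
\item[(Y)] The process $Y$ in \eqref{eq:signals} is $\HH$-adapted and $W$ is an $\FF$-Brownian motion. The noise $W$ may be common to all stations or not.
\item[(S)] The process $S$ in \eqref{eq:signals} is $\HH$-adapted and $B$ is an $\FF$-Brownian motion. Either $(i,B)$ is independent of $\G$, and we write $m=\infty$; or $i$ is uniform on $\{1,\dots,m\}$ and $B=B^i$, for independent $\G$-measurable Brownian motions $B^1,\dots,B^m$.
\item[(N)] There is no advance news: $\E[\theta_s\mid\mathcal F_t]=\E[\theta_s\mid\mathcal F^\theta_t]$ for $t\le s$, where $(\mathcal F^\theta_t)$ is the filtration of $\theta$. This holds if $\theta$ is an $\FF$-martingale.
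\item[(M)] The data are bounded: $|\theta|,|\varphi_i'|,|p_0^i|\le M$. Note that \eqref{eq:phi} is bounded.
\end{itemize}

\noindent
Under (Y) and (S) the stations may have any further information. The letter $C$ denotes constants depending only on $T,\delta,L$.

\subsection{Well-posedness}

Set $k_t=\sqrt\delta\tanh(\sqrt\delta(T-t))$ and $r_t=\exp\int_0^tk_s\,ds$, so that $\dot k=k^2-\delta$ and $k_T=0$. A \emph{variation} is the difference of two admissible prices.

\begin{proposition}
\label{prop:best}
For every measurable process $b$ with $\|b\|<\infty$ there is a unique best reply $p$. It is characterized by
\begin{equation}
\label{eq:best}
\dot p_t+k_tp_t=\E\Big[\int_t^T\frac{r_t}{r_s}\big(\delta\theta_s-\varphi_i'(p_s-b_s)\big)ds\ \Big|\ \mathcal H_t\Big].
\end{equation}
Under (M), $|\dot p|\le A_0$ for a constant $A_0=A_0(T,\delta,M)$.
\end{proposition}

\begin{proof}
The functional $J(\cdot\,;b)$ is differentiable and strongly convex in $\dot p$. Its unique minimizer is characterized by
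$\langle\dot p,\dot z\rangle+\langle\varphi_i'(p-b)+\delta(p-\theta),z\rangle=0$
for all variations $z$. Since $kpz$ vanishes at $0$ and at $T$,
\begin{equation}
\label{eq:square}
\langle\dot p,\dot z\rangle+\delta\langle p,z\rangle=\langle\dot p+kp,\dot z+kz\rangle .
\end{equation}
Here $v=\dot z+kz$ is an arbitrary square-integrable $\HH$-progressive process, and $z_s=r_s^{-1}\int_0^sr_tv_t\,dt$. Fubini's theorem gives \eqref{eq:best}. Under (M) its right-hand side is bounded by $T(1+\delta)M$, which bounds $p$ and $\dot p$.
\end{proof}

We next identify the full-information price. Define
\begin{equation}
\label{eq:f}
f_t=\delta\,\E\Big[\int_t^T\frac{r_t}{r_s}\theta_s\,ds\ \Big|\ \mathcal F_t^\theta\Big],\qquad \dot q+kq=f,\quad q_0=0 .
\end{equation}
Since $k/r$ has derivative $-\delta/r$, we have $f=k\theta$ when $\theta$ is a martingale. The first part of the next statement is the forward-looking form of the contraction in \cite{BPR}.

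\begin{proposition}
\label{prop:full}
For $\theta=0$ there is exactly one equilibrium price $p^0$ depending only on time and type. Under (N), $p^*=p^0+q$ is an equilibrium price for every $\HH$ to which $\overline{p^*}$ is adapted, and in particular for $\HH=\FF$.
\end{proposition}

\begin{proof}
For $\theta=0$ and a deterministic continuous $b$, the best reply $p^b$ solves $\ddot p=\delta p+\varphi_i'(p-b)$, with $p_0=p_0^i$ and $\dot p_T=0$. The difference $v=p^b-p^{b'}$ solves
$\ddot v=(\delta+\ell)v-\ell(b-b')$ with $0\le\ell_t\le L$, $v_0=0$ and $\dot v_T=0$. At a positive maximum of $v$ we have $\ddot v\le0$, and symmetrically at a negative minimum. Hence
\[
\sup_t|v_t|\le\frac{L}{L+\delta}\sup_t|b_t-b'_t| .
\]
So $b\mapsto\E p^b$ is a contraction, and its fixed point gives $p^0$.

Since $q$ is $\G$-measurable, $p^*-\overline{p^*}=p^0-\overline{p^0}$. Adding \eqref{eq:f} to the identity \eqref{eq:best} for $p^0$, and using (N), we see that $p^*$ is the best reply to $\overline{p^*}$ in the filtration $\FF$. It remains so in any smaller filtration to which it is adapted.
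\end{proof}

\subsection{Mean field equilibrium}

\begin{theorem}
\label{thm:existence}
Assume (M), and let $\sigma,\eta>0$. For any given laws of $\theta$ and $i$ there is a market satisfying (Y), (N) and (S) with $m=\infty$, in which $W$ is $\G$-measurable, and which has an equilibrium. Its filtration $\HH$ is generated by $i,S,Y$ and a public randomizing device.
\end{theorem}

The device is not an additional source of evidence on $\theta$: together with $Y$, it is independent of $(i,\theta,B)$ under the Girsanov measure that removes the drift of $Y$. The proof combines the discretization of common noise of \cite{CDL} with the use of absolutely continuous signals, as in \cite{MW}.

\begin{proof}
{\it Step 1: private strategies.} On a space $\Omega'$ take independent $i,\theta,B$, and define $S$ by \eqref{eq:signals}. Let $\mathcal A$ be the set of progressive functionals $a(t,i,S)$ bounded by $A_0$. With the weak $L^2$ topology it is convex, compact and metrizable. Put $p^a=p_0^i+\int_0^\cdot a$ and $b^a=\E'[p^a\mid\theta]$.

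Given any path of $\theta$, the law of $S$ is equivalent to that of $\eta B$, and hence to the unconditional law of $S$. Therefore $a_n\to a$ implies, for every path of $\theta$, that $b^{a_n}\to b^a$ uniformly and $\dot b^{a_n}\to\dot b^a$ weakly. For a continuous path $\mathsf y$ starting from $0$, set
\begin{align*}
Z(a,\mathsf y)&=\exp\Big\{\sigma^{-2}\Big(b^a_T\mathsf y_T-\int_0^T\dot b^a\mathsf y\,dt-\frac12\int_0^T(b^a)^2dt\Big)\Big\},\\
\mathcal C(a',a,\mathsf y)&=\E'\Big[Z(a,\mathsf y)\int_0^T\Big(\frac12(a')^2+\varphi_i(p^{a'}-b^a)+\frac\delta2(p^{a'}-\theta)^2\Big)dt\Big].
\end{align*}
The function $\mathcal C$ grows at most exponentially in $\sup|\mathsf y|$. It is continuous in $(a,\mathsf y)$, uniformly in $a'$. It is strictly convex and norm-continuous in $a'$. In particular it is jointly lower semicontinuous.

{\it Step 2: finitely many public histories.} On another space let $Y/\sigma$ be a Brownian motion. Choose continuous processes $Y^n$, adapted to $Y$ and each with finitely many possible paths, which converge uniformly to $Y$ almost surely. (Sample, truncate, round, and interpolate with a delay of one step.) A \emph{plan} is a nonanticipative map from the paths of $Y^n$ to $\mathcal A$. Plans form a compact convex set.

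By Step 1, the map sending a plan $\mathbf a$ to the minimizer of $\mathbf a'\mapsto\E\,\mathcal C(\mathbf a',\mathbf a,Y)$ is well defined and continuous. The Schauder--Tychonoff theorem gives a fixed point $\mathbf a^n$. Along a subsequence, $(\mathbf a^n,Y^n,Y)$ converges in law to some $(\mathbf a,Y,Y)$. The increments of $Y$ after $t$ are independent of $(\mathbf a1_{[0,t]},Y_{\cdot\wedge t})$, since this holds for every $n$.

{\it Step 3: optimality in the limit.} Consider deviations of the form
\[
\Phi(a,\mathsf y)_t=\sum_j1_{(t_j,t_{j+1}]}(t)\,\phi_j\big(i,S_{\cdot\wedge t_j},\mathsf y_{\cdot\wedge t_j},a1_{[0,t_j]}\big),
\]
for a finite partition $(t_j)$ and continuous $\phi_j$ bounded by $A_0$. The map $\Phi$ is continuous into $\mathcal A$ with the norm topology, and $\Phi(\mathbf a^n,Y^n)$ is a plan. By Step 1 and uniform integrability,
\begin{equation}
\label{eq:limitopt}
\E\,\mathcal C(\mathbf a,\mathbf a,Y)\le\liminf_n\E\,\mathcal C(\mathbf a^n,\mathbf a^n,Y)\le\E\,\mathcal C(\Phi(\mathbf a,Y),\mathbf a,Y).
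\end{equation}

{\it Step 4: the market.} Let $\mathbb Q$ make $(\mathbf a,Y)$ independent of $(i,\theta,B)$, and set $\mathbb P=Z(\mathbf a,Y)\,\mathbb Q$. Let $\HH$ be generated by $i,S,Y$ and the device $t\mapsto\mathbf a1_{[0,t]}$. Let $\FF$ be generated by $\HH,\theta,B$, and let $\G$ be generated by $\theta,Y,\mathbf a$. The price $p=p^{\mathbf a}$ is admissible.

The density is $\G$-measurable, so $(i,B)$ is independent of $\G$ under $\mathbb P$ and $\overline p=b^{\mathbf a}$. The density is also the stochastic exponential of $\sigma^{-2}\int\overline p\,dY$, and Girsanov's theorem gives (Y). This exponential remains a $\mathbb Q$-martingale when the whole path of $(\theta,B)$ is added to $\mathcal F_0$. So the law of $(i,\theta,B)$ and its conditional laws given $\mathcal F_t$ are unchanged, which gives (S) and (N).

The controls $\Phi(\mathbf a,Y)$ are dense among the $\HH$-progressive controls bounded by $A_0$. By \eqref{eq:limitopt}, $p$ is optimal among these. By Proposition \ref{prop:best} it is the best reply to $\overline p$.
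\end{proof}

\subsection{Price dispersion}

Fix an $\varepsilon$-equilibrium. The rational counterpart of the personal estimate in \cite{BPR} is $\tilde p_t=\E[\overline p_t\mid\mathcal H_t]$. We measure its accuracy by
\[
D_t=\int_0^t(\tilde p_s-\overline p_s)\,ds,\qquad \Delta=\sup_{t\le T}|D_t|_2 .
\]
We also set
\[
y=p-p^0,\qquad x=y-\overline y,\qquad \dd=\sup_{t\le T}|x_t|_2 .
\]
Thus $x$ is the gap between a station's price and the average, less the gap explained by its type. With a single type, $x=p-\overline p$. Note that
\begin{equation}
\label{eq:x}
\overline x=0,\qquad x-\widehat x=\dot D .
\end{equation}
The following lemma is a form of the innovation identity of filtering theory.

\begin{lemma}
\label{lem:innov}
Let $U$ be $\FF$-progressive with $\|U\|<\infty$, and let $\mathsf N$ be a square-integrable $\FF$-martingale with $\mathsf N_0=0$. If $\int_0^\cdot U+\mathsf N$ is $\HH$-adapted, then $R=\int_0^\cdot(\widehat U-U)$ satisfies $\E R_t^2=2\E[R_t\mathsf N_t]$. In particular, under (Y),
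\begin{equation}
\label{eq:Dincr}
|D_t-D_s|_2\le2\sigma\sqrt{t-s}\qquad(s\le t).
\end{equation}
\end{lemma}

\begin{proof}
The process $R-\mathsf N$ is $\HH$-adapted and $\E[\dot R_s\mid\mathcal H_s]=0$. Hence
\[
\E R_t^2=2\E\int_0^t\dot R_sR_s\,ds=2\E\int_0^t\dot R_s\mathsf N_s\,ds=2\E[R_t\mathsf N_t].
\]
It follows that $|R_t|_2\le2|\mathsf N_t|_2$. For \eqref{eq:Dincr}, take $U=\overline p1_{(s,T]}$ and $\mathsf N=\sigma(W_{\cdot\vee s}-W_s)$.
\end{proof}

\begin{theorem}
\label{thm:dispersion}
Every $\varepsilon$-equilibrium satisfies
\[
\dd^2\le C\big(\Delta\|\theta\|+\Delta^2+\varepsilon\big).
\]
In particular, under (Y), $\dd^2\le C(\sigma\|\theta\|+\sigma^2+\varepsilon)$.
\end{theorem}

\begin{proof}
{\it Step 1: the optimality condition.} We can write
$\varphi_i'(p-\overline p)-\varphi_i'(p^0-\overline{p^0})=\ell x$ with $0\le\ell_t\le L$. Put
\[
g=\ell x+\delta(y-\theta),\qquad\Lambda_t=\int_t^Tg_s\,ds,\qquad\xi=\dot y+\widehat\Lambda .
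\]
After subtracting the optimality condition of $p^0$, the derivative of $J(\cdot\,;\overline p)$ at $p$ along a variation $z$ is
\begin{equation}
\label{eq:foc}
\langle\dot y,\dot z\rangle+\langle g,z\rangle=\langle\xi,\dot z\rangle .
\end{equation}
Since $-\varepsilon\le J(p+z;\overline p)-J(p;\overline p)\le\langle\xi,\dot z\rangle+C\|\dot z\|^2$ for every $z$, we have $\|\xi\|\le C\sqrt\varepsilon$. Taking $z=y$ in \eqref{eq:foc} gives
\begin{equation}
\label{eq:apriori}
\|\dot y\|+\|g\|\le C\big(\|\theta\|+\|x\|+\sqrt\varepsilon\big).
\end{equation}

{\it Step 2: a moving average of the gap.} Let $0<h\le h_0:=(1+L)^{-1/2}$. Define $z,z',w$, all starting from $0$, by
\[
h\dot z+z=x,\qquad h\dot z'+z'=\widehat x,\qquad h\dot w+w=\dot D .
\]
By \eqref{eq:x}, $z=z'+w$. The process $z'$ is a variation, whereas $z$ need not be. We estimate $Q=\langle\dot y,\dot z\rangle+\langle g,z\rangle$ in two ways.

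Both $z$ and $\dot z$ have average zero, so they are orthogonal to every $\G$-measurable process. This removes $\theta$ and $\overline y$ from $Q$:
\[
Q=\langle\dot x,\dot z\rangle+\delta\langle x,z\rangle+\langle\ell x,z\rangle .
\]
Since $x=z+h\dot z$ and $z_0=\dot z_0=0$, we have $\langle\dot x,\dot z\rangle=\|\dot z\|^2+\frac h2\E\dot z_T^2$ and $\langle x,z\rangle\ge0$. Moreover $\ell xz=\ell(z^2+hz\dot z)\ge-\frac14Lh^2\dot z^2$. Hence $Q\ge\frac12\|\dot z\|^2$.

On the other hand, apply \eqref{eq:foc} to $z'$. Use also $\dot w=(\dot D-w)/h$ and $\langle\dot y,\dot D\rangle=0$, which holds because $\dot y$ is $\HH$-adapted. We obtain
\begin{equation}
\label{eq:key}
\frac12\|\dot z\|^2\le Q=\langle\xi,\dot z'\rangle+\langle g,w\rangle-\frac1h\langle\dot y,w\rangle .
\end{equation}
An integration by parts gives
\begin{equation}
\label{eq:w}
w_t=\frac1{h^2}\int_0^\infty e^{-u/h}\big(D_t-D_{(t-u)^+}\big)\,du .
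\end{equation}
Thus $|w_t|_2\le2\Delta/h$. We also have $\|\dot z'\|\le2\|x\|/h$ and $\|x\|\le(T+h)\|\dot z\|$. With $h=h_0$, \eqref{eq:apriori} and \eqref{eq:key} yield
\[
\|x\|^2\le C\sqrt\varepsilon\,\|x\|+C\Delta\big(\|\theta\|+\|x\|+\sqrt\varepsilon\big).
\]
Therefore $\|x\|^2\le C(\Delta\|\theta\|+\Delta^2+\varepsilon)$.

{\it Step 3: uniformity in time.} By \eqref{eq:x},
\begin{align*}
\frac12\E x_t^2&=\E\int_0^t\dot y\,x\,ds=\E\int_0^t(\xi-\Lambda)\,\widehat x\,ds\\
&=\E\int_0^t\xi\,\widehat x\,ds-\E\int_0^t\Lambda x\,ds+\E\int_0^Tg_sD_{s\wedge t}\,ds .
\end{align*}
In the middle term $\Lambda_s$ may be replaced by $\int_s^T(\ell+\delta)x$, the difference being $\G$-measurable. The right-hand side is then at most $C(\varepsilon+\|x\|^2+\Delta\|g\|)$. We conclude by Step 2 and \eqref{eq:apriori}. Under (Y), \eqref{eq:Dincr} gives $\Delta\le2\sigma\sqrt T$.
\end{proof}

\begin{remark}
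\label{rem:daily}
Suppose that at each time $n\tau$ a number $Y_n$ is displayed, with $|Y_n-\overline p_{n\tau}|_2\le\chi$. The errors may be of any kind, rounding included. Estimating $\overline p_t$ by $Y_n+\overline{p^0_t}-\overline{p^0_{n\tau}}$ gives $\Delta\le T\chi+\tau\sqrt T\|\dot y\|$. In an equilibrium, \eqref{eq:apriori} and Theorem \ref{thm:dispersion} give $\|\dot y\|\le C(\|\theta\|+\Delta)$. Hence $\Delta\le C(\chi+\tau\|\theta\|)$ for $\tau$ below a threshold depending only on $T,\delta,L$. All our estimates in terms of $\Delta$ or $\dd$ then apply.
\end{remark}

\begin{remark}
Displaying the median would not do. Take $\varphi_i=0$, $p_0^i=0$ and a constant cost equal to $\pm1$ with equal probabilities. Let a third of the stations know $\theta$, and let the others see only the exact median. If the latter keep the price $0$, the median is $0$ and reveals nothing, so that price is optimal for them. The dispersion is of order one although the display is exact.
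\end{remark}

\subsection{Convergence to full information}

Theorem \ref{thm:dispersion} says that the stations nearly agree. We now show that they cannot agree on a wrong price, since each of them could then gain by using its own signal. Set
\[
\rho=\dd+\sqrt\varepsilon,\qquad R_t=\int_0^tr_s(\widehat f_s-f_s)\,ds .
\]

\begin{lemma}
\label{lem:R}
Under (N), for every $t\le T$,
\[
|r_t(p_t-p_t^*)-R_t|_2\le C\rho,\qquad|R_t-\overline R_t|_2\le C\rho .
\]
\end{lemma}

\begin{proof}
Let $\zeta=\dot y+ky-\widehat f$, and let $z$ be the variation with $\dot z+kz=\zeta$. By (N), $\delta\langle\theta,z\rangle=\langle\widehat f,\zeta\rangle$. Then \eqref{eq:foc}, together with \eqref{eq:square} applied to $y$, gives
\[
\|\zeta\|^2=\langle\xi,\dot z\rangle-\langle\ell x,z\rangle\le C\rho\|\zeta\| .
\]
Since $r_t(y_t-q_t)=R_t+\int_0^tr\zeta$, the first bound follows. So $R_t$ is within $C\rho$ of the $\G$-measurable variable $r_t(\overline y_t-q_t)$, which proves the second.
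\end{proof}

\begin{theorem}
\label{thm:limit}
Assume (N), and (S) with $m=\infty$. There is a function $\omega$, depending only on $T,\delta,L,\eta$ and the law of $\theta$, with $\omega(0)=\omega(0^+)=0$, such that every $\varepsilon$-equilibrium satisfies
\[
\sup_{t\le T}\E|p_t-p_t^*|^2\le\omega(\Delta+\varepsilon).
\]
In particular, under (Y) all equilibria converge to $p^*$ as $\sigma\to0$. If the average is observed exactly, $p^*$ is the unique equilibrium price.
\end{theorem}

\begin{proof}
Let $F=\sum_jF_j1_{(s_j,t_j]}$ be a finite sum, with $F_j$ bounded and $\mathcal H_{s_j}$-measurable. The process $\dot R=r(\widehat f-f)$ is orthogonal to $\widehat f$ and to $F$. Hence
\[
\langle\dot R,\widehat f-f\rangle=\langle\dot R,\overline F-f\rangle+\sum_j\E\big[(R_{t_j}-R_{s_j})(F_j-\overline F_j)\big].
\]
In the sum, $R$ may be replaced by $R-\overline R$. As $1\le r\le C$, Lemma \ref{lem:R} gives
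\begin{equation}
\label{eq:poll}
\|\widehat f-f\|^2\le C\|\overline F-f\|^2+C\rho\sum_j|F_j|_2 .
\end{equation}

It remains to approximate $f$ by averages $\overline F$. Put $\Theta_t=\int_0^t\theta$. For times $u_l\le s$ and real numbers $\lambda_l,\phi$, the independence of $B$ and $\G$ gives
\[
\E\Big[\cos\Big(\phi+\sum_l\lambda_lS_{u_l}\Big)\ \Big|\ \G\Big]=c\,\cos\Big(\phi+\sum_l\lambda_l\Theta_{u_l}\Big),
\]
where $c=\E\cos(\eta\sum_l\lambda_lB_{u_l})>0$. The variables on the right span a dense subspace of the square-integrable functions of $(\Theta_u)_{u\le s}$. By right-continuity of $\theta$, the latter include all square-integrable $\mathcal F^\theta_{s'}$-measurable variables with $s'<s$.

Since $f$ is adapted to the filtration of $\theta$, we can make $\|\overline F-f\|$ arbitrarily small, with each $F_j$ a trigonometric polynomial in $S$. This choice depends only on $T,\delta,\eta$ and the law of $\theta$. By \eqref{eq:poll} and Theorem \ref{thm:dispersion}, $\|\widehat f-f\|\to0$ uniformly as $\Delta+\varepsilon\to0$, and $\widehat f=f$ if $\Delta=\varepsilon=0$. Lemma \ref{lem:R} gives the estimate. That $p^*$ is an equilibrium under exact observation is Proposition \ref{prop:full}.
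\end{proof}

\begin{theorem}
\label{thm:rates}
Assume (S), and let $\theta$ be an $\FF$-martingale. Every $\varepsilon$-equilibrium satisfies
\begin{align*}
\sup_{t\le T}\E|p_t-p_t^*|^2&\le C\Big(\rho^2+\eta\rho+\frac{\eta^2}m\Big),\\
\int_0^Tk_t\,\E|\theta_t-\widehat\theta_t|^2dt&\le C|\theta_T|_2\Big(\eta\rho+\frac{\eta^2}m\Big)^{1/2}.
\end{align*}
Under (Y), with $m=\infty$ and $\varepsilon=0$, these are $O(\sigma^{1/2})$ and $O(\sigma^{1/4})$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
Here $f=k\theta$. Apply Lemma \ref{lem:innov} with $U=rk\theta$ and $\mathsf N=\eta\int_0^\cdot rk\,dB$. By (S), $|\mathsf N_t|_2\le C\eta$ and $|\overline{\mathsf N}_t|_2\le C\eta/\sqrt m$. By Lemma \ref{lem:R},
\[
\E R_t^2=2\E[(R_t-\overline R_t)\mathsf N_t]+2\E[\overline R_t\overline{\mathsf N}_t]\le C\eta\rho+\frac{C\eta}{\sqrt m}|R_t|_2 .
\]
Therefore
\begin{equation}
\label{eq:Rbound}
\E R_t^2\le C(\eta\rho+\eta^2/m),
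\end{equation}
and Lemma \ref{lem:R} gives the first estimate. The second follows from \eqref{eq:Rbound}, because the martingale property gives
\begin{equation}
\label{eq:belief}
\int_0^Tr_tk_t\,\E|\theta_t-\widehat\theta_t|^2dt=-\E[\theta_TR_T]\le|\theta_T|_2\,|R_T|_2 .
\end{equation}
The last claim follows from Theorem \ref{thm:dispersion}.
\end{proof}

\begin{remark}
The Lipschitz bound on $\varphi_i'$ cannot simply be dropped. Take the unblurred cost $\varphi(u)=\alpha[-u]_++\beta[u]_+$, with $p_0=0$ and $\delta|\theta|\le\min\{\alpha,\beta\}$. Then $p=0$ minimizes the running cost against the average $0$, whatever the value of $\theta$. It is an equilibrium for every $\HH$, in which the average is known exactly and reveals nothing.
\end{remark}

\subsection{Finitely many strategic stations}
\label{subsec:nash}

With $m$ stations, a deviation moves the display and hence the beliefs of the rivals. We now take this into account. Assume (M), let $\theta$ be a martingale in its own filtration, and fix $A\ge A_0$ and $\sigma\in(0,1]$. Under a reference measure $\mathbb Q$, let $\theta$ and the Brownian motions $B^1,\dots,B^m,Y/\sigma$ be independent, and put $S^j=\int_0^\cdot\theta+\eta B^j$.

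Station $j$ chooses a speed $\dot p^j$, bounded by $A$ and progressive for the filtration of $(S^j,Y)$. A profile determines $\overline p=\frac1m\sum_jp^j$ and a measure $\mathbb P$, whose density is the stochastic exponential of $\sigma^{-2}\int\overline p\,dY$. Costs are computed under $\mathbb P$, so a deviation changes both $\overline p$ and $\mathbb P$. That a noisy aggregate limits the influence of one player is a familiar idea in repeated games (see \cite{PRU,SW}).

\begin{corollary}
\label{cor:nash}
Every $\varepsilon_0$-Nash equilibrium of this game satisfies
\[
\sup_{t\le T}\frac1m\sum_{j=1}^m\E|p_t^j-p_t^{*,j}|^2\le C'\Big(\sigma+\frac1{m\sigma}+\varepsilon_0\Big)^{1/2},
\]
where $p^{*,j}$ is the price $p^*$ of type $j$ and $C'=C'(T,\delta,L,M,A,\eta)$.
\end{corollary}

\begin{proof}
Draw $i$ uniformly from $\{1,\dots,m\}$, and let $\G$ contain everything except $i$. As in Step 4 of Theorem \ref{thm:existence}, (Y) and (S) hold under $\mathbb P$, and $\theta$ is an $\FF$-martingale.

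A deviation changes $\overline p$ by at most $2AT/m$ on every path. By Girsanov's theorem the relative entropy of the two measures is at most $C'/(m\sigma)^2$. By Pinsker's inequality their total variation distance is at most $C'/(m\sigma)$. Normalizing $\varphi_j(0)=0$, the running costs are bounded and Lipschitz in $\overline p$. So the true cost of the deviation differs by at most $C'/(m\sigma)$ from its cost with $\overline p$ and $\mathbb P$ frozen.

The best reply of Proposition \ref{prop:best} is an allowed deviation. The profile is therefore an $\varepsilon$-equilibrium with $\varepsilon=\varepsilon_0+C'/(m\sigma)$. If the bracket in the statement is at most $1$, apply Theorems \ref{thm:dispersion} and \ref{thm:rates}. Otherwise use that prices are bounded.
\end{proof}

\begin{remark}
The bound is smallest for $\sigma=m^{-1/2}$, where it equals $O(m^{-1/4})$ if $\varepsilon_0=0$. This is the size of the noise obtained by averaging $m$ independent reporting errors. We claim neither that this rate is optimal nor that the finite game has an exact Nash equilibrium.
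\end{remark}

\section{The Gaussian case}
\label{sec:gauss}

Take a single type, $p_0=0$ and $\varphi(u)=\frac L2u^2$ with $L\ge0$. Let $\theta$ be a centred Gaussian process. Let $\theta,B,W$ be independent and generate $\FF$, and let $\G$ be generated by $(\theta,W)$. Thus the display is public, $m=\infty$ and $p^0=0$. Let $\mathcal V$ be the Hilbert space of square-integrable kernels on $\{0\le s\le t\le T\}$, with norm $|\cdot|$. For $\kappa\in\mathcal V$ put
\[
K(t,s)=\int_s^t\kappa(u,s)\,du,\qquad(K\theta)_t=\int_0^tK(t,s)\theta_s\,ds,
\]
and $Y'_t=\int_0^t(K\theta)_s\,ds+\sigma W_t$.

\begin{proposition}
\label{prop:gauss}
For all $\sigma,\eta>0$ there is an equilibrium whose filtration is generated by $(S,Y)$ alone. For some $\kappa\in\mathcal V$, this filtration is also generated by $(S,Y')$, and $x_t=\eta\int_0^tK(t,s)\,dB_s$.
\end{proposition}

\begin{proof}
Fix $\kappa$, and hence $Y'$. For $(\kappa_1,\kappa_2)\in\mathcal V^2$ consider
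\[
\dot p_t=\int_0^t\kappa_1(t,s)\,dS_s+\int_0^t\kappa_2(t,s)\,dY'_s
\]
and the quadratic functional $\mathcal P=\|\dot p\|^2+L\|p-\overline p\|^2+\delta\|p-\theta\|^2$. By independence, $\|\dot p\|^2\ge\eta^2|\kappa_1|^2+\sigma^2|\kappa_2|^2$. So $\mathcal P$ has a unique minimizer, and comparison with $p=0$ gives $\eta^2|\kappa_1|^2\le\delta\|\theta\|^2$.

The operator $(\kappa_1,\kappa_2)\mapsto\dot p$ depends continuously, in operator norm, on the process $K\theta$ in the norm $\|\cdot\|$. Hence so does the minimizer. The linear map $\kappa\mapsto K\theta$ is Hilbert--Schmidt, since it has a square-integrable kernel. Thus $\kappa\mapsto\kappa_1$ is a continuous compact map of a ball into itself. By Schauder's theorem we may take $\kappa_1=\kappa$.

Since $p-\overline p$ is orthogonal to $\G$-measurable processes, minimality of $\mathcal P$ gives $\langle\dot p+\Lambda,\dot z\rangle=0$ for every $\dot z$ of the above linear form. So, for almost every $t$, the centred Gaussian variable $\dot p_t+\Lambda_t$ is uncorrelated with $(S_s,Y'_s)_{s\le t}$, and hence independent of it. This shows that $p$ is the best reply to $\overline p$ in the filtration of $(S,Y')$.

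Finally, $\overline p_t=(K\theta)_t+\int_0^tK_2(t,s)\,dY'_s$, where $K_2(t,s)=\int_s^t\kappa_2(u,s)\,du$. This gives the formula for $x$, and
\[
dY_t=dY'_t+\Big(\int_0^tK_2(t,s)\,dY'_s\Big)dt .
\]
This Volterra equation has a square-integrable resolvent kernel. Hence $Y$ and $Y'$ generate the same filtration.
\end{proof}

We have no closed form for these equilibria, but their orders of magnitude can be found exactly. The idea is that Step 2 of Theorem \ref{thm:dispersion}, used at a small scale $h$, limits the number of directions of $\theta$ that the display can reveal.

\begin{theorem}
\label{thm:sharp}
Let $\theta$ be a standard Brownian motion, and fix $T,\delta,L,\eta$. As $\sigma\to0$, the equilibria of Proposition \ref{prop:gauss} satisfy
\[
\dd^2\asymp\sigma,\qquad\sup_{t\le T}\E|p_t-p^*_t|^2\asymp\sigma^{1/2},\qquad\int_0^Tk_t\,\E|\theta_t-\widehat\theta_t|^2dt\asymp\sigma^{1/4}.
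\]
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{thm:dispersion} and \ref{thm:rates}. Below, $\sigma$ is small and $c',C'>0$ do not depend on it. By \eqref{eq:apriori}, $\|g\|\le C'$.

{\it Step 1: regularity of the gap.} We return to \eqref{eq:key}, with $\xi=0$ and any $h\le h_0$. By \eqref{eq:Dincr} and \eqref{eq:w}, $|w_t|_2\le2\sigma/\sqrt h$. Next,
\[
\dot y_t=-\widehat\Lambda_t=\int_0^t\widehat g_s\,ds-\E\Big[\int_0^T\widehat g_s\,ds\ \Big|\ \mathcal H_t\Big].
\]
The Cauchy--Schwarz inequality for the first term, and orthogonality of martingale increments for the second, give
\[
\int_0^T|\dot y_t-\dot y_{(t-u)^+}|_2\,dt\le2T\sqrt u\,\|g\| .
\]
Since $\E[D_t-D_s\mid\mathcal H_s]=0$, we have $\E[\dot y_t(D_t-D_s)]=\E[(\dot y_t-\dot y_s)(D_t-D_s)]$. By \eqref{eq:Dincr} and \eqref{eq:w} again,
\[
|\langle\dot y,w\rangle|\le\frac{4T\sigma\|g\|}{h^2}\int_0^\infty ue^{-u/h}du=4T\sigma\|g\| .
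\]
So \eqref{eq:key} gives $\|\dot z\|^2\le C'\sigma/h$.

In this step and the next we restrict all functions, and the operator $K$, to $I=[0,T/2]$. Divide $I$ into $n$ intervals of length $h=T/(2n)\le h_0$. Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto the corresponding step functions. Since $x=z+h\dot z$, Poincar\'e's inequality on each interval gives
\begin{equation}
\label{eq:HS}
\eta^2|K-\Pi K|_{\rm HS}^2=\E\int_I|x-\Pi x|^2dt\le4h^2\|\dot z\|^2\le\frac{C'\sigma}n ,
\end{equation}
where $|\cdot|_{\rm HS}$ is the Hilbert--Schmidt norm.

{\it Step 2: directions that stay hidden.} Consider the span of $\sin(2\pi jt/T)$, $1\le j\le2n$. Since $\Pi$ has rank $n$, this span contains $u_1,\dots,u_n$, orthonormal in $L^2(I)$, with $\Pi Ku_j=0$. As in the van Trees inequality (see \cite{GL}), introduce the scores
\[
\Xi_j=\int_I\dot u_j\,d\theta-\frac1\eta\int_Iu_j\,dB-\frac1\sigma\int_IKu_j\,dW .
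\]
For $t\in I$ we have $\E[\Xi_j\theta_t]=u_j(t)$ and $\E[\Xi_jS_t]=\E[\Xi_jY'_t]=0$. So $\Xi_j$ is independent of $\mathcal H_t$ for $t<T/2$, and
\[
\E\Big[\Xi_j\int_Iu_j(\theta-\widehat\theta)\,dt\Big]=1 .
\]
By \eqref{eq:HS},
\[
\sum_j\E\,\Xi_j^2\le C'n^3+\frac n{\eta^2}+\frac{|K-\Pi K|^2_{\rm HS}}{\sigma^2}\le C'\Big(n^3+\frac1{\sigma n}\Big).
\]
Choose $n=\lceil\sigma^{-1/4}\rceil$. The Bessel and Cauchy--Schwarz inequalities give
\[
\int_I\E|\theta_t-\widehat\theta_t|^2dt\ge\sum_j\frac1{\E\,\Xi_j^2}\ge\frac{n^2}{\sum_j\E\,\Xi_j^2}\ge c'\sigma^{1/4}.
\]

{\it Step 3: conclusion.} Since $k$ is bounded away from zero on $I$, this is the lower bound for beliefs. By \eqref{eq:belief}, $|R_T|_2\ge c'\sigma^{1/4}$. Lemma \ref{lem:R} then gives $|p_T-p_T^*|_2\ge c'\sigma^{1/4}-C'\sigma^{1/2}$, the lower bound for prices. Finally \eqref{eq:Rbound} gives $\dd\ge c'\sigma^{1/2}$.
\end{proof}

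In this example the stations agree much faster than they become right. As the display improves, the typical gap between two stations is of order $\sigma^{1/2}$, while their common distance from the full-information price is of order $\sigma^{1/4}$.

\end{document}
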